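\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\E{{\rm E}}
\def\tr{\operatorname{tr}}
\def\Lim{\operatorname{Lim}}
\def\He{{\rm He}}

\begin{document}
\begin{frontmatter}

\title{Fixed-domain rigidity of analytic transformations of rough Gaussian random fields with application to the Clayton-like spatial copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many non-Gaussian spatial models apply a pointwise map to several independent Gaussian fields and are fitted to a single realization through their bivariate distributions. We ask whether one realization on a bounded window determines those distributions. We work in dimension $d\le3$, with an underlying correlation that is Mat\'ern of smoothness $H$, or compatible with it, and without a nugget.

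When $H\le d/4$ and $(d,H)\neq(2,1/2)$, we prove a rigidity theorem. Two real analytic maps, with any numbers of latent fields, either generate orthogonal laws or have the same bivariate distributions after shifting and rescaling the latent variables. Singularities on a closed polar set are allowed. The range of $(d,H)$ is exact: the conclusion fails in every other case. In particular, it holds for the exponential correlation in $\R^3$ and fails for it in $\R^2$.

As an application, we consider the Clayton-like copula with an unknown margin whose quantile function is analytic with positive derivative. In the above range, distinct asymmetry parameters or margins give orthogonal laws. Outside it, the asymmetry parameter cannot be estimated consistently.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:1}

Geostatistical data are often skewed, heavy tailed or bounded. A common way to accommodate these features is to take independent copies $Z_1,\dots,Z_q$ of a Gaussian random field and to model the data by
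\begin{equation}\label{model}
S(s)=F\{Z_1(s),\dots,Z_q(s)\}.
\end{equation}
The chi-squared copula \cite{Bar}, the Weibull and $t$ random fields \cite{BCG,BCAM} and the Clayton random field of Bevilacqua, Alvarado and Caama\~no-Carrillo \cite{BAC} all have this form; see \cite{BK} for a review of spatial copulas. When $q>1$ the full likelihood is seldom available, and inference rests on the bivariate distributions.

Usually only one realization is observed. This shapes the construction in \cite{BAC}, where the frailty of the classical Clayton copula is replaced by a random field in order to avoid identifiability problems of the kind described in \cite{GZ}. It is then natural to ask how much of the model one realization on a bounded window does identify.

For Gaussian fields this is the subject of fixed-domain asymptotics. When $d\le3$, only one combination of variance and range can be estimated in the Mat\'ern and Generalized Wendland models \cite{Zhang,BFFP}. In higher dimensions a second-order term separates the two Mat\'ern parameters \cite{And,Pil}. Less is known for (\ref{model}). Chan and Wood \cite{CW} estimate the smoothness when $q=1$. Bevilacqua and Araya \cite{BA} prove, for a fixed model and under regularity conditions, that kriging is asymptotically optimal. Neither work compares the laws generated by different maps $F$. The difficulty is that a scalar path hides the latent vector, and even its dimension.

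In this paper, we show that for rough latent fields the path nevertheless determines every bivariate distribution of an analytic model, up to the location and scale of the latent variables. No parametric family is assumed, and $q$ is unknown. Latent location and scale cannot be identified in any case. We also find exactly which pairs of dimension $d\le3$ and smoothness $H$ have this property: those with $H\le d/4$, except for $(2,1/2)$. The exception is the setting of the simulations and the data analysis in \cite{BAC}.

The proof has three parts. First, increments of an observed function of the latent vector reveal the length of its gradient. If that length is one, a correction term reveals a power sum of the curvatures of its level sets. Second, these two operations together recover the Laplacian of every observable function. Third, iterated Laplacians determine the bivariate distributions.

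Several ingredients have precedents. The first part treats weighted Hermite variations with Malliavin calculus, as in \cite{NNT}, and looks beyond the leading term, as in \cite{And}. The second uses a power-sum argument from the theory of isoparametric hypersurfaces \cite{CR}. Algebras of functions closed under the Laplacian are studied in \cite{LR,MR}. The third adapts the walk on spheres \cite{Mul}. For the converse we use spatial scale as a time parameter, as in \cite{BG}, and a Gaussian approximation along a martingale in the spirit of \cite{EMZ}.

The paper proceeds as follows. Section~\ref{sec:2} sets out the models and gives the limit theorem for increments. Section~\ref{sec:3} contains the rigidity theorem and shows that its range is exact. Section~\ref{sec:4} treats the Clayton random field, and Section~\ref{sec:5} concludes. The proofs are collected in the Appendix.

\section{Random fields driven by several Gaussian fields}\label{sec:2}

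Throughout, $d\in\{1,2,3\}$ and $D\subset\R^d$ is compact and convex with nonempty interior. Fields are observed on a countable dense subset $D_0$ of $D$, and their laws are measures on $\R^{D_0}$. Continuous functions on $D$ are identified with their restrictions to $D_0$. We write $\equiv$ for mutual absolute continuity, and
\[
\Gamma(f,g)=\nabla f\cdot\nabla g,\qquad \Gamma(f)=|\nabla f|^2,\qquad \He_2(w)=w^2-1,\qquad \He_3(w)=w^3-3w.
\]

For $H>0$ we use the reference covariance
\begin{equation}\label{K}
K(x)=\int_0^\infty e^{-2Ht}\exp(-e^{2t}|x|^2)\,dt .
\end{equation}
Its spectral density is positive and continuous. At infinity it equals a multiple of $|\omega|^{-2H-d}$, up to an exponentially small error. Let $\mathcal C_H$ be the class of correlation functions $\rho$ such that, for some $\sigma_\rho>0$, the centered Gaussian laws with covariances $\rho$ and $\sigma_\rho^2K$ are equivalent on $D$.

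We recall a criterion from \cite{SY,Stein}; see also \cite[Eq.~(7)]{BFFP}. Suppose that two isotropic spectral densities satisfy $f_0(\omega)\asymp|\omega|^{-a}$ at infinity and
\begin{equation}\label{crit}
\int_{|\omega|>b}\{f_1(\omega)/f_0(\omega)-1\}^2\,d\omega<\infty
\end{equation}
for some $a,b>0$. Then the corresponding Gaussian laws are equivalent on bounded sets. Hence $\mathcal C_H$ contains every Mat\'ern correlation of smoothness $H$. By \cite[Theorems 5 and 6]{BFFP}, it also contains the Generalized Wendland correlations $\mathcal{GW}_{\delta,\mu,b}$ with $\delta=H-1/2\ge0$ and $\mu>d+\delta+1/2$.

Let $P_{F,\rho}$ be the law of (\ref{model}) when the $Z_i$ are standard Gaussian fields with correlation $\rho$. Smooth functions on $D$ belong to the Cameron--Martin space of $K$. Therefore, for $\rho,\rho'\in\mathcal C_H$,
\begin{equation}\label{amb}
P_{F,\rho'}\equiv P_{F(m+c\,\cdot),\rho}\qquad\text{for all } m\in\R^q,\text{ where } c=\sigma_{\rho'}/\sigma_\rho .
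\end{equation}
This is the ambiguity of latent location and scale.

We call $(d,H)$ \emph{rough} if
\[
0<H\le d/4\qquad\text{and}\qquad (d,H)\ne(2,1/2).
\]
For a rough pair, put $p=3$ if $(d,H)=(3,1/2)$ and $p=2$ otherwise. In both cases $pH\le d/2$. Fix unit vectors $e_1,\dots,e_p\in\R^d$ with sum zero. For a real function $y$, define
\[
W_hy(x)=v_h^{-1/2}\Big\{\frac1p\sum_{j=1}^p y(x+he_j)-y(x)\Big\},
\]
where $v_h$ is chosen so that $W_hy(x)$ has variance one when $y$ has covariance $K$. We average over dyadic scales by setting
\[
\Lim a_h=\lim_{n\to\infty}n^{-2}\sum_{k\le n^2}a_{2^{-k}},
\]
where finitely many undefined terms may be omitted. Finally, let
\[
\kappa_2=\frac{(\tau_0-1)(3\tau_0+1)}4\quad\text{with}\quad\tau_0=\frac{4^H}{4-4^H},\qquad\qquad \kappa_3=-\frac38 .
\]
Then $\kappa_p\neq0$ for every rough pair.

\begin{theorem}\label{th:1}
Let $(d,H)$ be rough and $q\ge1$. There is a Borel set $\mathcal T_q\subset C(\R^d,\R^q)$, of probability one for $q$ independent centered Gaussian fields with covariance $K$, with the following property. Let $z\in\mathcal T_q$, let $B$ be an open ball, let $f$ be smooth on a neighborhood of $z(B)$, and let $\phi\in C_c^\infty(B)$. Then
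\begin{equation}\label{first}
\Lim\int\phi\,\{W_h(f\circ z)\}^2\,dx=\int\phi\,|\nabla f|^2(z)\,dx .
\end{equation}
If moreover $|\nabla f|=1$ on that neighborhood, then
\begin{equation}\label{second}
\Lim\; v_h^{-p/2}\int\phi\,\He_p\{W_h(f\circ z)\}\,dx=\kappa_p\int\phi\,\tr\{(\nabla^2f)^p\}(z)\,dx .
\end{equation}
\end{theorem}

The exceptional set does not depend on $f$, so $f$ may be chosen after the path. The constant $\kappa_2$ vanishes at $H=1/2$. In $\R^3$ a cubic statistic on triangles takes over. In the plane nothing does, as Theorem~\ref{th:4} will show.

\section{Rigidity of the bivariate distributions}\label{sec:3}

Fix $z\in\mathcal T_q$ and $z'\in\mathcal T_{q'}$. Let $f$ and $f'$ be germs of real analytic functions at $z(s)$ and $z'(s)$. We say that $(f,f')$ is \emph{matched at} $s$ if $f\circ z=f'\circ z'$ near $s$. Primes always label objects of the second model and never denote derivatives.

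Analytic functions of matched pairs are matched. The next theorem shows that two differential operations also preserve matching.

\begin{theorem}\label{th:2}
Let $(d,H)$ be rough, $z\in\mathcal T_q$ and $z'\in\mathcal T_{q'}$.
\begin{enumerate}
\item[(i)] If an analytic germ $f$ at $z(s)$ satisfies $f\circ z=0$ near $s$, then $f=0$.
\item[(ii)] Every open ball contains a point $s_0$ with the following property. If $(f,f')$ and $(g,g')$ are matched at $s_0$, then so are $(\Gamma(f,g),\Gamma(f',g'))$ and $(\Delta f,\Delta f')$.
\end{enumerate}
\end{theorem}

We call $F:\R^q\to\R$ \emph{admissible} if it is real analytic outside a closed polar set $\Sigma_F$, that is, a closed set which Brownian motion almost surely does not hit at positive times. A finite union of affine subspaces of codimension at least two is polar. Thus the log-Gaussian, Gamma and Weibull fields have admissible maps, as do $t$ fields with at least two degrees of freedom.

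Two maps $F$ and $G$ \emph{have the same bivariate distributions} if, for every $r\in[-1,1]$, the pairs $(F(\xi_1),F(\xi_2))$ and $(G(\xi_1'),G(\xi_2'))$ have the same law. Here $\xi_1,\xi_2$, and likewise $\xi_1',\xi_2'$, are jointly Gaussian standard vectors with cross-covariance $rI$. Our main result is the following.

\begin{theorem}\label{th:3}
Let $(d,H)$ be rough, $\rho,\rho'\in\mathcal C_H$ and $c=\sigma_{\rho'}/\sigma_\rho$. Let $F:\R^q\to\R$ and $G:\R^{q'}\to\R$ be admissible, and suppose that $P_{F,\rho}$ and $P_{G,\rho'}$ are not orthogonal. Then, for almost every $m\in\R^q$, there is $m'\in\R^{q'}$ such that
\[
F(m+\cdot)\quad\text{and}\quad G(m'+c\,\cdot)
\]
have the same bivariate distributions. If $F$ and $G$ are analytic everywhere, this holds for every $m$, and in particular for $m=0$.
\end{theorem}

The window $D$ may be arbitrarily small. Apart from the ambiguity (\ref{amb}), a model that is not orthogonal to the true one therefore has the same margin, the same bivariate copulas and the same pairwise likelihood. Some assumption such as analyticity is necessary, since a path visits only a bounded part of the latent space.

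\subsection{Exactness of the range}

Outside the rough range, the norm of a Gaussian vector field does not reveal the number of components as long as it stays away from zero.

\begin{theorem}\label{th:4}
Suppose that $H>d/4$ or $(d,H)=(2,1/2)$. Let $Z=(Z_1,\dots,Z_q)$ have independent standard Gaussian components with correlation $\rho\in\mathcal C_H$. Then the laws of $|Z|$ and $Z_1$ are equivalent on the set of continuous functions that are strictly positive on $D$.
\end{theorem}

For Brownian motion, the analogous statement is the classical absolute continuity of Bessel processes \cite[Chapter XI]{RY}. Its proof uses the fact that the martingale part of $|Z|$ is again a Brownian motion, which has no fractional counterpart \cite{HN}. The delicate case of Theorem~\ref{th:4} is $(2,1/2)$. There the discrepancies from a Gaussian field are not summable over scales in norm, and one has to exploit a cancellation between them.

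\begin{corollary}\label{cor}
For $d\le3$, the conclusion of Theorem~\ref{th:3} holds for all admissible $F$ and $G$ with non-orthogonal laws if and only if $(d,H)$ is rough. Otherwise it fails for two quadratic polynomials, with $\rho=\rho'$.
\end{corollary}

\section{Application to Clayton random fields}\label{sec:4}

For $\nu\in\{1,2,\dots\}$, write points of $\R^{\nu+2}$ as $(\mathbf a,\mathbf b)\in\R^\nu\times\R^2$. The Clayton random field of \cite{BAC} with marginal cdf $F_S$ is (\ref{model}) with
\[
F_{\rm Cl}(\mathbf a,\mathbf b)=F_S^{-1}\Big[\Big(\frac{|\mathbf a|^2}{|\mathbf a|^2+|\mathbf b|^2}\Big)^{\nu/2}\Big]=F_S^{-1}(\sin^\nu\Theta),\qquad \Theta=\arctan\frac{|\mathbf a|}{|\mathbf b|}.
\]
Its two Gamma fields are $|\mathbf a|^2/2$ and $|\mathbf b|^2/2$, and $\nu$ controls the reflection asymmetry.

We call $F_S$ \emph{regular} if $F_S^{-1}$ is analytic with positive derivative on $(0,1)$. Every beta distribution is regular. For a regular margin, $F_{\rm Cl}$ is admissible when $\nu\ge2$.

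\begin{theorem}\label{th:5}
Let $\rho,\rho'\in\mathcal C_H$ and $\nu,\nu'\ge1$, and let $F_S,F_S'$ be regular.
\begin{enumerate}
\item[(i)] Let $(d,H)$ be rough. The Clayton fields with parameters $(\nu,F_S,\rho)$ and $(\nu',F_S',\rho')$ have equivalent laws if $\nu=\nu'$ and $F_S=F_S'$. Otherwise their laws are orthogonal.
\item[(ii)] Let $(d,H)$ be rough, $\nu\ge2$, and let $G$ be any admissible map. Then $P_{G,\rho'}\equiv P_{F_{\rm Cl},\rho}$ if $G(y)=F_{\rm Cl}\{O(y-m)\}$ almost everywhere, for some vector $m$ and some matrix $O$ with orthonormal rows. Otherwise the two laws are orthogonal.
\item[(iii)] Suppose that $(d,H)$ is not rough. Consider the Clayton fields with parameters $(\nu,F_S,\rho)$ and $(\nu',F_S^{\nu'/\nu},\rho')$. Condition each on the event, of positive probability, that its Gamma fields have no zero in $D$. The resulting laws are equivalent.
\end{enumerate}
\end{theorem}

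Part (ii) identifies the whole Clayton model among all admissible ones. By part (iii), outside the rough range no estimator of $\nu$ is consistent under infill for all regular margins. This covers every planar model with a Generalized Wendland correlation satisfying $\delta\ge0$ and $\mu>\delta+5/2$, including the correlation $\mathcal{GW}_{0,4,b}$ used in \cite{BAC}.

\section{Concluding remarks}\label{sec:5}

For $d\le3$ and correlations in $\mathcal C_H$, we have found exactly when one realization on a bounded window determines the bivariate distributions of every admissible model, up to latent location and scale. The answer is $H\le1/4$ on the line, $H<1/2$ in the plane and $H\le3/4$ in space.

The results have limits. They concern orthogonality of laws and give no rates of estimation. They assume that there is no nugget. For general maps, Theorem~\ref{th:3} gives a necessary condition for non-orthogonality and does not address distributions of order three or more. We have shown that the whole map is determined only in the Clayton case.

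\section*{Appendix}

\subsection*{Proof of Theorem \ref{th:1}}

\noindent\emph{Step 1: local coordinates.}
Let $Z$ have $q$ independent components with covariance $K$. Since $H<1$, the semivariogram $\gamma$ of $K$ satisfies $\gamma(r)\sim{\rm const}\cdot r^{2H}$ as $r\to0$. Given $x$ and $h$, put $\varepsilon=v_h^{1/2}$, $\bar Z=p^{-1}\sum_jZ(x+he_j)$ and
\[
\zeta=\{\bar Z-Z(x)\}/\varepsilon,\qquad \beta_j=\{Z(x+he_j)-\bar Z\}/\varepsilon .
\]
The $e_j$ form a regular simplex. By symmetry, the $\beta_j$ are independent of $(Z(x),\zeta)$. Each $\beta_j$ has covariance $\tau I$, where
\[
v_h\tau=\frac{p-1}{p}\,\gamma(h|e_1-e_2|),\qquad v_h(1+\tau)=2\gamma(h).
\]
Hence $\varepsilon\asymp h^H$. As $h\to0$, we have $\tau\to\tau_0$ if $p=2$ and $\tau\to(1+\sqrt3)/2$ if $p=3$.

Taking orthonormal contrasts, we write the $\beta_j/\sqrt\tau$ as fixed linear combinations of independent standard vectors $\xi_1,\dots,\xi_{p-1}$, with
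\[
\frac1p\sum_j\beta_j\beta_j^\top=\frac{\tau}{p-1}\sum_i\xi_i\xi_i^\top .
\]
Put $\lambda=(1+\tau)/2$ and $Y=Z(x)+\lambda\varepsilon\zeta$. The covariance of $Z(x)$ and $\varepsilon\zeta$ is $-\gamma(h)I=-\lambda v_hI$, so $Y,\zeta,\xi_1,\dots,\xi_{p-1}$ are independent. Moreover,
\[
Z(x)=Y+\varepsilon\delta_0,\quad Z(x+he_j)=Y+\varepsilon\delta_j,\qquad \delta_0=-\lambda\zeta,\quad\delta_j=(1-\lambda)\zeta+\beta_j .
\]
Each of $\delta_0,\dots,\delta_p$ has covariance $\lambda^2I$.

Let $r_{h,h'}(x)$ be the covariance at lag $x$ between one component of $\zeta$ at scale $h$ and the same component at scale $h'$. Let $\tilde r_h$ be the autocovariance of a component of some $\xi_i$. By (\ref{K}), derivatives of $K$ of order $k\ge2$ are $O(|x|^{2H-k})$. The filter defining $\zeta$ annihilates affine functions, and those defining the $\xi_i$ annihilate constants. Thus
\begin{equation}\label{pointwise}
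|r_{h,h}(x)|\le C(1+|x|/h)^{2H-4},\qquad|\tilde r_h(x)|\le C(1+|x|/h)^{2H-2}.
\end{equation}
For $h'\le h$, Plancherel's identity gives
\begin{equation}\label{cross}
\int r_{h,h'}^2\le C(hh')^{-2H}\int(1\wedge|h\omega|)^4(1\wedge|h'\omega|)^4\,|\omega|^{-4H-2d}\,d\omega\le C(hh')^{d/2}(h'/h)^{1/2}.
\end{equation}
In the last step we bound $(1\wedge|h'\omega|)^4$ by $|h'\omega|^{2H+(d+1)/2}$ and rescale. The remaining integral converges because $1/2<2H+d/2\le3$.

\medskip\noindent\emph{Step 2: fluctuations vanish.}
Let $\mathsf H$ be a product of Hermite polynomials in the coordinates of $(\zeta,\xi_1,\dots,\xi_{p-1})$, of total degree $r\ge1$ and of degree $a$ in $\zeta$. Let $\alpha_h$ be deterministic weights with
\begin{equation}\label{weights}
\alpha_h=O(h^{-d/2})\ \text{ if }a\ge2,\qquad \alpha_h=O(h^{-H})\ \text{ if }a=1,\qquad \alpha_h=O(1)\ \text{ if }a=0 .
\end{equation}
We claim that, almost surely,
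\begin{equation}\label{fluct}
\Lim\ \alpha_h\int\Psi(x,Y)\,\mathsf H\,dx=0\qquad\text{for all }\Psi\in C_c^\infty(\R^{d+q}).
\end{equation}

Let $S_n(\Psi)$ be the average over the first $n^2$ scales, and let $\Psi$ be supported in a fixed cube. Let $g_1,\dots,g_r$ be the unit vectors of the Gaussian Hilbert space that represent the variables in $\mathsf H$, listed with multiplicity. They are orthogonal to $Y$. Hence $\Psi(x,Y)\mathsf H$ is the $r$-fold Skorokhod integral $\boldsymbol\delta^r$ of $\Psi(x,Y)\,g_1\otimes\cdots\otimes g_r$.

We use Meyer's inequality $\E\,\boldsymbol\delta^r(u)^2\le C\sum_{j\le r}\E\|\mathbf D^ju\|^2$, where $\mathbf D$ is the Malliavin derivative \cite[Section 2.5]{NP}. We apply it after integrating in $x$ and summing over scales. Since $\|\mathbf D^j\Psi(x,Y)\|\le C\|\Psi\|_{C^r}$, we obtain
\[
\E|S_n(\Psi)|^2\le \frac{C\|\Psi\|_{C^r}^2}{n^4}\sum_{h,h'}|\alpha_h\alpha_{h'}|\iint\prod_{i=1}^r|\langle g_i(x,h),g_i(x',h')\rangle|\,dx\,dx',
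\]
where $x$ and $x'$ range over a bounded set. If $a\ge2$, the product is at most $r_{h,h'}(x-x')^2$, and the sum is $O(n^2)$ by (\ref{cross}).

If $a\le1$, we apply the same inequality to each scale separately. By (\ref{pointwise}) the double integral is $O(h^\theta)$. Here $\theta$ is any number below $\min(d,4-2H)$ if $a=1$, and any number below $\min(d,2-2H)$ if $a=0$. We may take $\theta>2H$ in the first case and $\theta>0$ in the second, so the weighted terms decay geometrically in $L^2$. In all cases,
\[
\E|S_n(\Psi)|^2\le C\|\Psi\|^2_{C^r}\,n^{-2}.
\]

Now fix a smooth cutoff $\chi$ supported inside the cube, and let $\psi_k$, $k\in\mathbb Z^{d+q}$, be the Fourier basis of the cube. Almost surely,
\[
\sum_n\sum_k(1+|k|)^{-2r-d-q-1}\,|S_n(\chi\psi_k)|^2<\infty .
\]
A smooth $\Psi$ supported in $\{\chi=1\}$ has rapidly decreasing Fourier coefficients. By the Cauchy--Schwarz inequality, $S_n(\Psi)\to0$ for all such $\Psi$ at once. Exhausting $\R^{d+q}$ by countably many cubes proves (\ref{fluct}).

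Let $\mathcal T_q$ consist of the paths that are locally H\"older continuous of every order below $H$ and for which all these series converge. Here we range over all $\mathsf H$ and all weights of the form $\varepsilon^{-j}\tau^{i/2}$, with integers $i,j\ge0$, that satisfy (\ref{weights}). These are countably many conditions, so $\mathcal T_q$ is a Borel set of probability one.

\medskip\noindent\emph{Step 3: expansion.}
Fix $z\in\mathcal T_q$. On the support of $\phi$, we have $Y\to z$ uniformly and $\delta_j=O(h^{-\theta})$ for every $\theta>0$. Taylor's formula at $Y$ gives
\[
W_h(f\circ z)=\sum_{l=0}^p\varepsilon^lw_l+O(\varepsilon^{p+1}h^{-\theta}),\qquad
w_l=\frac{\nabla^{l+1}f(Y)}{(l+1)!}\Big[\frac1p\sum_{j=1}^p\delta_j^{\otimes(l+1)}-\delta_0^{\otimes(l+1)}\Big].
\]
Write $n=\nabla f(Y)$ and $A=\nabla^2f(Y)$. Then
\[
w_0=n\cdot\zeta,\qquad w_1=\frac\tau2\Big(\frac1{p-1}\sum_i\xi_i^\top A\xi_i-\zeta^\top A\zeta\Big).
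\]
The square of $W_h(f\circ z)$ is $w_0^2+o(1)$, and $w_0^2-|n|^2$ has Hermite degree two in $\zeta$. So (\ref{first}) follows from (\ref{fluct}).

Suppose now that $|\nabla f|=1$. Differentiating this identity gives
\begin{equation}\label{eik}
An=0,\qquad\nabla^3f[n,\cdot,\cdot]=-A^2,\qquad n\cdot\nabla\tr A^j=-j\tr A^{j+1},\qquad\nabla^2\Delta f[n,n]=2\tr A^3 .
\end{equation}
Up to a uniform $o(1)$, the quantity $\varepsilon^{-p}\He_p\{W_h(f\circ z)\}$ equals
\begin{align*}
&\varepsilon^{-2}\He_2(w_0)+2\varepsilon^{-1}w_0w_1+\big[w_1^2+2w_0w_2\big]&&(p=2),\\
&\varepsilon^{-3}\He_3(w_0)+3\varepsilon^{-2}\He_2(w_0)w_1+3\varepsilon^{-1}\{\He_2(w_0)w_2+w_0w_1^2\}\\
&\qquad+\big[3\He_2(w_0)w_3+6w_0w_1w_2+w_1^3\big]&&(p=3).
\end{align*}
Expand each term in Hermite polynomials of $(\zeta,\xi)$. The coefficients are finite sums of powers of $\sqrt\tau$ times smooth functions of $Y$.

Since $An=0$, the variable $w_1$ does not involve $n\cdot\zeta$. So the terms carrying $\varepsilon^{-2}$ or $\varepsilon^{-3}$ contain only degrees $a\ge2$, and their weights are $O(h^{-d/2})$ because $pH\le d/2$. Next, $w_1$ is even in $\zeta$. Since $\sum_j\beta_j=0$, the variable $w_2$ is the sum of a part that is odd in $\zeta$ and a part free of $\zeta$. So the terms carrying $\varepsilon^{-1}$ contain only degrees $a\ge1$. By (\ref{fluct}), only the mean of the square bracket over $(\zeta,\xi)$ contributes to the limit.

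\medskip\noindent\emph{Step 4: the constants.}
Let $\partial$ denote differentiation in $\zeta$ in the direction $n$. By (\ref{eik}), $\partial w_1=0$ and
\[
\partial w_2=-\frac12\Big[\{\lambda^3+(1-\lambda)^3\}|A\zeta|^2+\frac{(1-\lambda)\tau}{p-1}\sum_i|A\xi_i|^2\Big].
\]
Gaussian integration by parts gives $\E\,w_0w_2=\E\,\partial w_2=-\lambda^2\tr A^2/2$. For $p=2$ we also have $\E\,w_1^2=\tau^2\tr A^2$. The mean of the bracket is therefore $(\tau^2-\lambda^2)\tr A^2$, and $\tau^2-\lambda^2\to\kappa_2$.

For $p=3$, using $\lambda^3+(1-\lambda)^3=(1+3\tau^2)/4$, we find
\begin{align*}
\E\,\He_2(w_0)w_3&=\E\,\partial^2w_3=\tfrac12\{(1-\lambda)^2-\lambda^2\}\lambda^2\,\nabla^2\Delta f[n,n]=-\tau\lambda^2\tr A^3,\\
\E\,w_0w_1w_2&=\E\,w_1\partial w_2=\tfrac18\tau(1-\tau+4\tau^2)\tr A^3,\qquad\qquad \E\,w_1^3=-\tfrac34\tau^3\tr A^3 .
\end{align*}
The mean of the bracket is $\frac34\tau^2(2\tau-3)\tr A^3$. At $\tau=(1+\sqrt3)/2$ the coefficient is $-3/8$. This proves (\ref{second}).\qed

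\subsection*{Proof of Theorem \ref{th:2}}

\noindent(i) By (\ref{first}), $\nabla f\circ z=0$ near $s$. Repeating the argument with the partial derivatives shows that all derivatives of $f$ vanish at $z(s)$.

(ii) The left sides of (\ref{first}) and (\ref{second}) depend only on $f\circ z$. By polarization, $\Gamma$ therefore preserves matching at every point. Since $\kappa_p\neq0$, if $(f,f')$ is matched and both gradients have length one, then $(\tr(\nabla^2f)^p,\tr(\nabla^2f')^p)$ is matched. Neither operation shrinks the ball on which the two sides agree.

Choose $s_0$ in the given ball and pairs $(f_i,f_i')$, $1\le i\le k$, matched at $s_0$, such that the vectors $\nabla f_i(z(s_0))$ are linearly independent and $k$ is as large as possible. The Gram matrices on the two sides agree, so the vectors $\nabla f_i'(z'(s_0))$ are independent too. Put $\pi=(f_1,\dots,f_k)$ and $\pi'=(f_1',\dots,f_k')$.

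We first show that every pair $(f,f')$ matched at $s_0$ has the form
\begin{equation}\label{factor}
(f,f')=(\varphi\circ\pi,\ \varphi\circ\pi')
\end{equation}
with $\varphi$ analytic. By maximality of $k$, the Gram determinant of $\nabla f,\nabla f_1,\dots,\nabla f_k$ vanishes at $z(s)$ for all $s$ near $s_0$. By (i), it vanishes near $z(s_0)$. Hence $f=\varphi\circ\pi$. The primed determinant takes the same values along the path, so $f'=\varphi'\circ\pi'$ for the same reason. Finally, $(\varphi-\varphi')\circ\pi$ vanishes along $z$, and (i) gives $\varphi=\varphi'$. If $k=0$, all matched pairs are constant and we are done.

Applying (\ref{factor}) to the Gram entries gives an analytic positive definite matrix $(g^{ij})$ near $y_0=\pi(z(s_0))$ with
\[
\Gamma(f_i,f_j)=g^{ij}\circ\pi,\qquad\Gamma(f_i',f_j')=g^{ij}\circ\pi' .
\]
By the Cauchy--Kovalevskaya theorem, the equation $\sum g^{ij}\partial_ir\,\partial_jr=1$ has an analytic solution near $y_0$ whose differential at $y_0$ is any prescribed unit covector. Choose $k$ solutions that form a coordinate system, and replace $\pi$ and $\pi'$ by their compositions with it. Then (\ref{factor}) remains valid, and now $|\nabla f_i|=|\nabla f_i'|=1$ for every $i$.

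Fix $i$, and put $A=\nabla^2f_i$ and $A'=\nabla^2f_i'$. The pair $(\tr A^p,\tr A'^p)$ is matched. By (\ref{eik}), $\Gamma(f_i,\tr A^j)=-j\tr A^{j+1}$, and likewise on the primed side. By induction,
\[
\tr A^j(z(s))=\tr A'^j(z'(s))\qquad\text{for all }j\ge p
\]
on one ball around $s_0$. By the Vandermonde determinant, these power sums determine the nonzero eigenvalues and their multiplicities. Hence the traces agree, and $(\Delta f_i,\Delta f_i')$ is matched. For a general matched pair, we conclude from (\ref{factor}) and
\[
\Delta(\varphi\circ\pi)=\sum_i(\partial_i\varphi\circ\pi)\,\Delta f_i+\sum_{i,j}(\partial_i\partial_j\varphi\circ\pi)\,\Gamma(f_i,f_j).
\]\qed

\subsection*{Proof of Theorem \ref{th:3}}

\noindent\emph{Step 1: a matched pair.}
Replace $F$ and $G$ by $F(\sigma_\rho\,\cdot)$ and $G(\sigma_{\rho'}\cdot)$. By the definition of $\mathcal C_H$, we may then assume that all latent fields have covariance $K$.

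Consider the restrictions to $D_0$ of the functions $F\circ z$, where $z\in\mathcal T_q$ and $z(D_0)\cap\Sigma_F=\emptyset$. They form a Souslin set, hence a universally measurable set, of full measure for the first law. The same holds for $G$. The laws are not orthogonal, so the two sets intersect. By continuity there are $z\in\mathcal T_q$, $z'\in\mathcal T_{q'}$ and a ball on which the paths avoid $\Sigma_F$ and $\Sigma_G$ and satisfy $F\circ z=G\circ z'$. Let $s_0$ be the point of this ball given by Theorem~\ref{th:2}. So far we have used only that $\Sigma_F$ and $\Sigma_G$ are closed and Lebesgue null.

A \emph{word} is an expression built from one symbol by finitely many products and Laplacians. Let $\Phi_F(y)$ be the countable vector $(w(F)(y))_w$ indexed by words, and define $\Phi_G$ in the same way. Call $y\notin\Sigma_F$ and $y'\notin\Sigma_G$ \emph{partners} if $\Phi_F(y)=\Phi_G(y')$. By Theorem~\ref{th:2}, $z(s_0)$ and $z'(s_0)$ are partners. Adding dummy variables, we may now assume $q=q'\ge2$.

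\medskip\noindent\emph{Step 2: spheres.}
Let $y,y'$ be partners, and let $r_0$ be the smaller of their distances to $\Sigma_F$ and $\Sigma_G$. Let $\omega$ be uniform on the unit sphere. For each word $w$, the function $r\mapsto\E\,w(F)(y+r\omega)$ is analytic on $(-r_0,r_0)$. By Pizzetti's formula, its Taylor series at zero is $\sum_kc_{k,q}\,r^{2k}\Delta^kw(F)(y)$, with universal constants $c_{k,q}$. Since $\Delta^kw$ is a word,
\[
\E\,w(F)(y+r\omega)=\E\,w(G)(y'+r\omega),\qquad 0\le r<r_0 .
\]
Products of words are words, and each word is bounded on these spheres. Equality of all mixed moments therefore gives
\begin{equation}\label{sphere}
\Phi_F(y+r\omega)\overset{d}{=}\Phi_G(y'+r\omega),\qquad0\le r<r_0 .
\end{equation}

\medskip\noindent\emph{Step 3: Brownian motions.}
We claim that, for every $t>0$, Brownian motions started at partners can be coupled so that their positions at time $t$ are partners.

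Suppose that at time $t_j<t$ they are at partners $y_j,y_j'$. Put
\[
r_j=\tfrac12\min\{1,\ {\rm dist}(y_j,\Sigma_F),\ {\rm dist}(y_j',\Sigma_G)\}.
\]
Consider a Brownian path from the origin, stopped when it reaches radius $r_j$ or when time $t-t_j$ has elapsed. Given its duration and its final radius, its final direction is uniform. By (\ref{sphere}), we can draw two copies of this stopped path, with the same duration and final radius, whose endpoints added to $y_j$ and $y_j'$ are partners. To do so measurably, we draw the copies conditionally independently given the duration, the radius and the common value of $\Phi$. We append the two pieces and repeat.

Each concatenated path is a Brownian motion up to time $\lim t_j\le t$. It is continuous and avoids its closed polar set, so $\inf_jr_j>0$ almost surely. By uniform continuity, time $t$ is reached after finitely many steps. This proves the claim.

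\medskip\noindent\emph{Step 4: conclusion.}
By Step 3, almost every point has a partner. If $\Sigma_F=\Sigma_G=\emptyset$, then (\ref{sphere}) holds for all $r$. The supports of its two sides are the images of the two spheres, so in that case every point has a partner.

Let $y,y'$ be partners and $r\in[0,1]$. Run the coupling for time $rt$. From the resulting partners, run two conditionally independent couplings for time $(1-r)t$. It follows that
\[
\big(F(y+\sqrt t\,\xi_1),\,F(y+\sqrt t\,\xi_2)\big)\overset d=\big(G(y'+\sqrt t\,\xi_1),\,G(y'+\sqrt t\,\xi_2)\big)
\]
when $\xi_1,\xi_2$ have cross-covariance $rI$. By Mehler's formula, the expectation of a product of bounded functions of $\xi_1$ and $\xi_2$ is a power series in $r$ that converges absolutely on $[-1,1]$. The identity therefore extends to $r\in[-1,1]$. Taking $t=\sigma_\rho^{-2}$, undoing the rescaling and dropping the dummy variables gives the theorem.\qed

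\subsection*{Proof of Theorem \ref{th:4}}

\noindent By homogeneity we may assume that $Z$ has covariance $K$. We call $(d,H)=(2,1/2)$ the critical case. Fix $\eta$ with $1/4<\eta<1/2$ in that case, and with $d/4<\eta<\min(H,1)$ otherwise. Put $\alpha=H+d/2$ and $\ell=\lceil2\alpha\rceil$.

\medskip\noindent\emph{Step 1: scale as time.}
Write $N=e^t$ and
\[
k_t(x)=N^{-2H}e^{-N^2|x|^2},\qquad K_t(x)=\int_t^\infty k_s(x)\,ds=N^{-2H}K(Nx),\qquad c_t=K_t(0).
\]
Let $Z_t$ be a continuous Gaussian martingale, smooth in space, with $Z_0=0$ and independent components whose brackets are $k_t(x-y)\,dt$. Its limit is $Z$, and $Z-Z_T$ is independent of the past and has covariance $K_T$. By (\ref{crit}) and the Cameron--Martin theorem, the Gaussian laws on $D$ satisfy
\begin{equation}\label{smooth}
\mathcal N(g,K_T)\equiv\mathcal N(0,K)\qquad\text{for every smooth }g .
\end{equation}

Let $D'$ be the closed $\delta$-neighborhood of $D$, for some $\delta>0$. For integers $T\ge0$, with supremum norms on $D'$, define
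\[
\Xi_T=\sup_{t\ge T}\Big\{\|Z_t-Z_T\|+\sum_{j=1}^{\ell+2}N^{\eta-j}\|\nabla^j(Z_t-Z_T)\|\Big\}.
\]
The entries of $\nabla^j(Z_{i+1}-Z_i)$ have standard deviation $O(e^{i(j-H)})$. Apply the Sobolev embedding with a large exponent on cubes of side $e^{-i}$, and then Doob's inequality. For every $H'<H$ this gives
\[
\E\sup_{i\le t\le i+1}\|\nabla^j(Z_t-Z_i)\|\le Ce^{i(j-H')}.
\]
Taking $H'>\eta$ and summing, we get $\E\,\Xi_T\le Ce^{-(H'-\eta)T}$. In particular, $Z_T\to Z$ uniformly almost surely.

Fix $a\in(0,1)$ and $\Lambda>0$. Let $F\in C_c^\infty(\R^q)$ be radial, with $F(y)=|y|$ for $a/4\le|y|\le4/a$. Put $F_t(y)=\E F(y+c_t^{1/2}\xi)$, where $\xi$ is standard Gaussian. Call a smooth map $z:D'\to\R^q$ \emph{$T$-good} if
\[
a\le|z|\le1/a,\qquad\|\nabla^jz\|\le\Lambda e^{T(j-\eta)}\quad(1\le j\le\ell+2).
\]
Steps 2--5 prove the following claim.

\smallskip\noindent\textbf{Claim.} \emph{There are $\epsilon_T\to0$ and $C<\infty$ such that, for large $T$ and every $T$-good $z$, there is a Gaussian law $\mu_{T,z}\equiv\mathcal N(F_T(z),K_T)$ within total variation distance $\epsilon_T$ of the law of $F(z+Z-Z_T)$. If $z$ takes its values in one ray from the origin, the Kullback--Leibler divergence of $\mu_{T,z}$ from $\mathcal N(F_T(z),K_T)$ is at most $C$.}

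\medskip\noindent\emph{Step 2: norms of kernels.}
Let $\mathcal S\subset D_0$ be finite, and regard $K_t$ as a matrix on $\mathcal S$. For a kernel $L$ in $r$ points, let $\|L\|_t$ be the Euclidean norm of $(K_t^{-1/2})^{\otimes r}L$. All constants below are independent of $\mathcal S$, $T$, $t$ and $z$.

The arguments of our kernels are grouped into pairs and at most one single point. Rescale them by $u=Nx$. We say that a kernel on $(D')^r$ has \emph{size} $b$ if all its weak $u$-derivatives of order at most $\ell$ in each group are bounded by $Cb\,e^{-{\rm diam}(u)}$. For such a kernel,
\begin{equation}\label{HS}
\|L\|_t\le Cb\,N^{rH+d/2}.
\end{equation}
Indeed, $\|L\|_t$ is the least norm of an extension of $L|_{\mathcal S^r}$ in the $r$th tensor power of the reproducing kernel space of $K_t$. After rescaling, the norm of that space is equivalent to $N^H$ times the norm of the $L^2$ Sobolev space $W^\alpha$. Extend $L$ by multiplying it, in each point, by a fixed cutoff that equals one on $D$ and is supported in $D'$. Since $\ell\ge2\alpha$, the stated derivatives control the tensor Sobolev norm. The first rescaled point ranges over a volume $O(N^d)$, which gives (\ref{HS}).

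If $r=2$ and $L$ is symmetric, we also have, as matrices,
\begin{equation}\label{op}
-CbN^{2H}K_t\le L\le CbN^{2H}K_t .
\end{equation}
Indeed, by Schur's test the rescaled extension maps $W^{-j}$ to $W^{\ell-j}$ with norm $O(b)$ for $j=0,\dots,\ell$. By interpolation, it maps $W^{-\alpha}$ to $W^\alpha$ with norm $O(b)$.

\medskip\noindent\emph{Step 3: the martingale.}
For $t\ge T$ put $z_t=z+Z_t-Z_T$. Stop at the first time $\vartheta$ at which the expression in braces in $\Xi_T$ reaches $a/2$. Then $\Pr(\vartheta<\infty)\to0$ as $T\to\infty$. The processes
\[
M=F_t(z_t),\qquad n=\nabla F_t(z_t),\qquad A=\nabla^2F_t(z_t)
\]
are martingales, with $dM=n\cdot dZ_t$ and $dn=A\,dZ_t$. Also $M\to F(z+Z-Z_T)$.

For $t\le\vartheta$, write $[b]$ for a function whose rescaled derivatives, of order at most $\ell$ in each group, are bounded by $Cb\{1+{\rm diam}(u)\}^C$. Then $n$ and $A$ are $[1]$, and their rescaled gradients are $[N^{-\eta}]$, with one derivative to spare. Integration along a segment shows that
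\begin{equation}\label{diff}
n(x)-n(y)\ \text{ and }\ A(x)-A(y)\quad\text{have the form}\quad\sum_iN(x_i-y_i)\,[N^{-\eta}].
\end{equation}
We have $F_t=F+c_t\Delta F/2+O(c_t^2)$ in every $C^j$. On the shell where $|\nabla F|=1$, we also have $\nabla F\cdot\nabla\Delta F=-|\nabla^2F|^2$, with the Frobenius norm. Hence
\begin{equation}\label{near}
|n|^2=1-c_t|A|^2+[c_t^2],\qquad An=[c_t].
\end{equation}
Put $\kappa=\{|A(x)|^2+|A(y)|^2\}/2$. The bracket of $M(x)$ and $M(y)$ is $(k_t+E_t)\,dt$, where
\[
E_t=\{n(x)\cdot n(y)-1\}k_t=\big\{-\tfrac12|n(x)-n(y)|^2-c_t\kappa+[c_t^2]\big\}k_t .
\]
Here and below, $k_t$ and $K_t$ are evaluated at $x-y$ unless stated otherwise. The kernel $E_t$ has size $N^{-2\eta-2H}$.

\medskip\noindent\emph{Step 4: comparison.}
Let $Q_t$ be an adapted symmetric kernel, an It\^o process with drift $\dot Q_t$, such that $-K_t/2\le Q_t\le K_t/2$ up to time $\vartheta$. Put $V_t=K_t+Q_t$. For a continuous $\phi:\R^{\mathcal S}\to[-1,1]$, let $U(m,V)=\E\,\phi(m+V^{1/2}\xi)$. Then $\partial_VU=\frac12\nabla_m^2U$. Gaussian integration by parts gives
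\[
|\langle\nabla_m^rU(m,V_t),L\rangle|\le(2^rr!)^{1/2}\|L\|_t .
\]
On $\{\vartheta=\infty\}$, the process $U(M,V_t)$ converges to $\phi\{F(z+Z-Z_T)\}$. It\^o's formula therefore yields
\begin{multline}\label{ito}
\big|\E\,\phi\{F(z+Z-Z_T)\}-U(F_T(z),V_T)\big|\le2\Pr(\vartheta<\infty)\\
+C\,\E\int_T^\vartheta\Big(\|E_t+\dot Q_t\|_t+\Big\|\frac{d\langle M,Q\rangle}{dt}\Big\|_t+\Big\|\frac{d\langle Q,Q\rangle}{dt}\Big\|_t\Big)\,dt .
\end{multline}
We set $\mu_{T,z}=\mathcal N(F_T(z),V_T)$.

If $H>d/4$, take $Q=0$. By (\ref{HS}), the integrand is $O(N^{d/2-2\eta})$, which is integrable in $t$. The bound is uniform in $\mathcal S$ and $\phi$, so the Claim follows.

\medskip\noindent\emph{Step 5: the critical case.}
Now $\ell=3$ and $c_t=N^{-1}$. Moreover,
\[
K(u)=e^{-|u|^2}-\sqrt\pi\,|u|\operatorname{erfc}|u|=1-\sqrt\pi\,|u|+|u|^2\psi(|u|^2)
\]
with $\psi$ entire. The square of $|u|$ is smooth. It follows that
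\begin{equation}\label{C3}
K^2-2K=(1-K)^2-1\qquad\text{and}\qquad u_iu_jK(u)
\end{equation}
have bounded weak derivatives up to order three, with Gaussian decay. This is the cancellation that is special to $H=1/2$. Define
\[
J_t=K_t^2-2c_tK_t,\qquad Q_t=-\tfrac12|n(x)-n(y)|^2K_t+\tfrac12\kappa J_t .
\]
By (\ref{diff}) and (\ref{C3}), $Q_t$ has size $N^{-1-2\eta}$. By (\ref{op}), it meets the requirement of Step 4 for large $T$. We bound the three terms in (\ref{ito}).

First, the drift of $|n(x)-n(y)|^2$ is $2\kappa\{k_t(0)-k_t\}+|A(x)-A(y)|^2k_t$, and the drift of $\kappa$ is $[N^{-1}]$. Also,
\[
\partial_tJ_t=2\{k_t(0)-k_t\}K_t+2c_tk_t .
\]
The leading terms cancel, leaving
\[
E_t+\dot Q_t=[c_t^2]\,k_t-\tfrac12|A(x)-A(y)|^2k_tK_t+[N^{-1}]\,J_t .
\]
This has size $N^{-2-2\eta}$, so its norm is $O(N^{-2\eta})$.

Second, the martingale part of $dQ_t(x,y)$ is that of
\begin{equation}\label{dQ}
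-\{n(x)-n(y)\}\cdot\{dn(x)-dn(y)\}\,K_t+\tfrac12J_t\,d\kappa .
\end{equation}
The bracket of $M(w)$ and $n(x)$ has density $A(x)n(w)\,k_t(w-x)$. By (\ref{diff}) and (\ref{near}),
\[
A(x)n(w)=A(x)n(x)+A(x)\{n(w)-n(x)\}=[N^{-\eta}],
\]
again with one derivative to spare. Write the difference of this density at $x$ and at $y$ as an integral along the segment. This supplies a second factor $N(x_j-y_j)$, so $K_t$ appears only in the form allowed by (\ref{C3}). The first term of (\ref{dQ}) thus contributes a kernel of size $N^{-2-2\eta}$ to $d\langle M,Q\rangle/dt$. The second contributes $\{[1]k_t(w-x)+[1]k_t(w-y)\}J_t$, of size $N^{-3}$. By (\ref{HS}) with $r=3$, the norm is $O(N^{1/2-2\eta})$.

Third, take the bracket of two copies of (\ref{dQ}), and use the segment representation in each pair of points. Each copy contributes one of the functions (\ref{C3}) times $[N^{-1-\eta}]$. The bracket contributes $k_t$, or a rescaled derivative of it, evaluated between points of the two segments. The resulting kernel has size $N^{-3-2\eta}$. By (\ref{HS}) with $r=4$, its norm is $O(N^{-2\eta})$.

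Since $\eta>1/4$, all three bounds are integrable in $t$. This proves the total variation estimate.

The eigenvalues of $K_T^{-1/2}Q_TK_T^{-1/2}$ lie in $[-1/2,1/2]$. So both Kullback--Leibler divergences between $\mu_{T,z}$ and $\mathcal N(F_T(z),K_T)$ are at most $C\sup_{\mathcal S}\|Q_T\|_T^2$. This is finite by (\ref{HS}), so the two laws are equivalent. Finally, suppose that $z$ lies on the ray spanned by a unit vector $\mathbf e$. Along that ray $\nabla F_T=\mathbf e+O(c_T)$ in every $C^j$. Then $Q_T$ has size $N^{-2}$ and $\|Q_T\|_T\le C$. The Claim is proved.

\medskip\noindent\emph{Step 6: the two absolute continuities.}
Let $\mathcal A$ be a Borel set of strictly positive continuous functions on $D$.

Suppose that $\mathcal N(0,K)(\mathcal A)=0$. Let $\mathcal E$ be the event that $\Xi_0\le\Lambda$ and $2a\le|Z|\le1/(2a)$ on $D'$. On $\mathcal E$, we have $F(Z)=|Z|$, and $Z_T$ is $T$-good for all large $T$. Conditioning on $Z_T$ and using the Claim and (\ref{smooth}), we get
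\[
\Pr(\mathcal E,\ |Z|\in\mathcal A)\le\Pr(\mathcal E,\ Z_T\text{ is not $T$-good})+\epsilon_T\longrightarrow0 .
\]
Countably many choices of $(a,\delta,\Lambda)$ cover $\{\min_D|Z|>0\}$ up to a null set. Hence $\Pr(|Z|\in\mathcal A)=0$.

Conversely, suppose that $\mathcal N(0,K)(\mathcal A)>0$. Let $X_t$ be a scalar version of the martingale, with limit $X$. By L\'evy's zero-one law, $\mathcal N(X_T,K_T)(\mathcal A)\to1$ for almost every outcome with $X\in\mathcal A$. Fix such an outcome for which the bounds and the uniform convergence of Step 1 hold. Choose $a$ and $\delta$ so that $2a\le X\le1/(2a)$ on $D'$.

The function $y\mapsto F_T(y\mathbf e)$ converges to the identity on $[a,1/a]$ together with all its derivatives. Inverting it, we write $X_T=F_T(z^T)$ for large $T$, where $z^T$ lies on the ray spanned by $\mathbf e$ and is $T$-good for a fixed $\Lambda$. For any probability measures,
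\[
\mu(\mathcal A^c)\log\{1/\mathcal N(\mathcal A^c)\}\le{\rm KL}(\mu\,\|\,\mathcal N)+\log2 .
\]
The Claim therefore gives $\mu_{T,z^T}(\mathcal A)\to1$. Since $\Xi_T\to0$ in probability, it follows that
\[
\Pr(|z^T+Z-Z_T|\in\mathcal A)\longrightarrow1 .
\]
By (\ref{smooth}), the law of $z^T+Z-Z_T$ is equivalent to that of $Z$. Hence $\Pr(|Z|\in\mathcal A)>0$.\qed

\subsection*{Proof of Corollary \ref{cor}}

\noindent The rough case is Theorem~\ref{th:3}. Otherwise, let $F$ and $G$ be the squared norms on $\R^q$ and $\R^{q'}$, with $q\ne q'$, and let $\rho=\rho'$. Constants lie in the Cameron--Martin space, so $\Pr(\min_DZ_1>0)>0$. By Theorem~\ref{th:4}, the two laws are not orthogonal. However, $F(m+\xi)$ has mean $q+|m|^2$ and variance $2q+4|m|^2$, and these determine $q$. So no choice of $m$ and $m'$ makes even the margins agree.\qed

\subsection*{Proof of Theorem \ref{th:5}}

\noindent The map $F_{\rm Cl}$ is invariant under dilations. Hence the equivalences in (i) and (ii) follow from (\ref{amb}) and the rotation invariance of the latent vector.

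For the converses, suppose that the laws are not orthogonal. Step 1 of the proof of Theorem~\ref{th:3} applies for every $\nu\ge1$. It gives a point $s_0$ at which the two maps are matched and Theorem~\ref{th:2}(ii) holds. By Theorem~\ref{th:2}(i), an identity between germs that is expressed through analytic functions, $\Gamma$ and $\Delta$ passes from the first members of matched pairs to the second.

Write $F_{\rm Cl}=\varphi(\Theta)$, where $\varphi$ is analytic with positive derivative on $(0,\pi/2)$. The radius $R=(|\mathbf a|^2+|\mathbf b|^2)^{1/2}$ satisfies
\begin{equation}\label{polar}
R=\Gamma(\Theta)^{-1/2},\qquad\Gamma(R,\Theta)=0,\qquad\Gamma(R)=1,\qquad R^2\Delta\Theta=(\nu-1)\cot\Theta-\tan\Theta .
\end{equation}

(i) Write the second map as $\varphi'(\Theta')$, and put $\psi=\varphi^{-1}\circ\varphi'$, with derivative $\dot\psi>0$. Then $\Theta$ is matched with $\psi(\Theta')$, and $R$ is matched with $R'/\dot\psi(\Theta')$. The second identity in (\ref{polar}) forces $\dot\psi$ to be constant, and the third forces $\dot\psi=1$. So $\psi(t)=t+b$ on an interval, with $|b|<\pi/2$. The last identity gives
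\[
(\nu-1)\cot(t+b)-\tan(t+b)=(\nu'-1)\cot t-\tan t
\]
on that interval, and hence as meromorphic functions. The right side has a pole at $\pi/2$, so $b$ is a multiple of $\pi/2$. Thus $b=0$ and $\nu=\nu'$. By analyticity $\varphi=\varphi'$, so $F_S=F_S'$.

(ii) The germ $\Theta$ is matched with $\varphi^{-1}\circ G$. By (\ref{polar}), the functions $|\mathbf a|^2=R^2\sin^2\Theta$ and $|\mathbf b|^2=R^2\cos^2\Theta$ are matched with analytic germs $f$ and $g$. These satisfy
\[
\Gamma(f)=4f,\quad\Delta f=2\nu,\quad\Gamma(g)=4g,\quad\Delta g=4,\quad\Gamma(f,g)=0,\quad G=\varphi\big(\arctan\sqrt{f/g}\,\big).
\]
Since $\Delta f$ is constant, Bochner's formula gives $|\nabla^2f|^2=\frac12\Delta\Gamma(f)=4\nu$. Applying it again gives $|\nabla^3f|^2=\frac12\Delta|\nabla^2f|^2=0$. So $f$ is a quadratic polynomial. The equations $\Gamma(f)=4f$ and $\Delta f=2\nu$ then show that $f(y)=|P_1(y-m_1)|^2$, where $P_1$ is an orthogonal projection of rank $\nu$.

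Likewise $g(y)=|P_2(y-m_2)|^2$, with $P_2$ of rank two. From $\Gamma(f,g)=0$ we get $\tr P_1P_2=0$, hence $P_1P_2=0$. Therefore $G(y)=F_{\rm Cl}\{O(y-m)\}$ on an open set, with $m=P_1m_1+P_2m_2$ and a matrix $O$ with orthonormal rows. Both sides are analytic outside a closed polar set, whose complement is connected. So they agree almost everywhere. Undoing the rescaling of $G$ only changes $m$.

(iii) By dilation invariance, we may give the latent fields covariance $K$. Apply Theorem~\ref{th:4} to the independent fields $|\mathbf a|$ and $|\mathbf b|$. Conditionally on having no zeros in $D$, their joint law is equivalent to that of two independent Gaussian fields conditioned to be positive. The measure class of $\Theta$ under this conditioning thus depends on neither $\nu$ nor $\rho$. Finally,
\[
\big(F_S^{\nu'/\nu}\big)^{-1}(\sin^{\nu'}\theta)=F_S^{-1}(\sin^\nu\theta),
\]
so the two observed fields are the same function of their angles.\qed

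\begin{thebibliography}{99}

\bibitem{And} E. Anderes, On the consistent separation of scale and variance for Gaussian random fields, Ann. Statist. 38 (2010) 870--893.

\bibitem{BG} N. Barashkov, M. Gubinelli, A variational method for $\Phi^4_3$, Duke Math. J. 169 (2020) 3339--3415.

\bibitem{Bar} A. B\'ardossy, Copula-based geostatistical models for groundwater quality parameters, Water Resour. Res. 42 (2006).

\bibitem{BAC} M. Bevilacqua, E. Alvarado, C. Caama\~no-Carrillo, A flexible Clayton-like spatial copula with application to bounded support data, J. Multivariate Anal. 201 (2024) 105277; arXiv:2305.18166.

\bibitem{BA} M. Bevilacqua, H. Araya, Kriging beyond Gaussianity: fixed-domain asymptotic optimality, arXiv:2610.24115 (2026).

\bibitem{BCAM} M. Bevilacqua, C. Caama\~no-Carrillo, R. B. Arellano-Valle, V. Morales-O\~nate, Non-Gaussian geostatistical modeling using (skew) $t$ processes, Scand. J. Stat. 48 (2021) 212--245.

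\bibitem{BCG} M. Bevilacqua, C. Caama\~no-Carrillo, C. Gaetan, On modeling positive continuous data with spatiotemporal dependence, Environmetrics 31 (2020) e2632.

\bibitem{BFFP} M. Bevilacqua, T. Faouzi, R. Furrer, E. Porcu, Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics, Ann. Statist. 47 (2019) 828--856.

\bibitem{BK} A. B\"ucher, N. Klein, Copulas for geostatistical data: foundations, modeling principles and statistical inference, arXiv:2607.23063 (2026).

\bibitem{CR} T. E. Cecil, P. J. Ryan, Geometry of Hypersurfaces, Springer, New York, 2015.

\bibitem{CW} G. Chan, A. T. A. Wood, Estimation of fractal dimension for a class of non-Gaussian stationary processes and fields, Ann. Statist. 32 (2004) 1222--1260.

\bibitem{EMZ} R. Eldan, D. Mikulincer, A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, Ann. Probab. 48 (2020) 2494--2524.

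\bibitem{GZ} M. G. Genton, H. Zhang, Identifiability problems in some non-Gaussian spatial random fields, Chilean J. Stat. 3 (2012).

\bibitem{HN} Y. Hu, D. Nualart, Some processes associated with fractional Bessel processes, J. Theoret. Probab. 18 (2005) 377--397.

\bibitem{LR} A. Lytchak, M. Radeschi, Algebraic nature of singular Riemannian foliations in spheres, J. Reine Angew. Math. 744 (2018) 265--273.

\bibitem{MR} R. A. E. Mendes, M. Radeschi, Laplacian algebras, manifold submetries, and the inverse invariant theory problem, Geom. Funct. Anal. 30 (2020) 536--573.

\bibitem{Mul} M. E. Muller, Some continuous Monte Carlo methods for the Dirichlet problem, Ann. Math. Statist. 27 (1956) 569--589.

\bibitem{NNT} I. Nourdin, D. Nualart, C. A. Tudor, Central and non-central limit theorems for weighted power variations of fractional Brownian motion, Ann. Inst. H. Poincar\'e Probab. Statist. 46 (2010) 1055--1079.

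\bibitem{NP} I. Nourdin, G. Peccati, Normal Approximations with Malliavin Calculus, Cambridge University Press, 2012.

\bibitem{Pil} N. S. Pillai, Microergodicity implies orthogonality of Mat\'ern fields on bounded domains in $\R^4$, arXiv:2603.23959 (2026).

\bibitem{RY} D. Revuz, M. Yor, Continuous Martingales and Brownian Motion, 3rd ed., Springer, Berlin, 1999.

\bibitem{SY} A. V. Skorokhod, M. I. Yadrenko, On absolute continuity of measures corresponding to homogeneous Gaussian fields, Theory Probab. Appl. 18 (1973) 27--40.

\bibitem{Stein} M. L. Stein, Equivalence of Gaussian measures for some nonstationary random fields, J. Statist. Plann. Inference 123 (2004) 1--11.

\bibitem{Zhang} H. Zhang, Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics, J. Amer. Statist. Assoc. 99 (2004) 250--261.

\end{thebibliography}
\end{document}
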